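# Sparse Staircase Mechanisms and Tight Error Bounds for Differentially Private Sparse Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constant factors, the optimal error of $\varepsilon$-differentially private sums of $k$-sparse vectors in $[-1,1]^d$, for all $d$, $k$, $\varepsilon$ and every symmetric norm. We use the add-remove model and worst-case expected error over datasets of any size. The lower bound holds for all mechanisms, additive or not. Kulesza et al. [2025] answer this query with a staircase mechanism for the convex hull of its sensitivity space, and ask what is optimal without convexity. Under their loss, we show that the best possible improvement is a factor $\Theta(e^{\varepsilon/(k+1)-\varepsilon/(d+1)})$ as $\varepsilon\to\infty$ with $d,k$ fixed. As $d\to\infty$ with $k,\varepsilon$ fixed, it tends to exactly $\sinh(\varepsilon/2k)/(\varepsilon/2k)$. The upper bounds come from two explicit noise distributions with non-convex stairs.

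## 1 INTRODUCTION

Systems for differentially private aggregation commonly limit each user to $k$ of the $d$ reported statistics and bound each contribution [Rogers et al., 2020, Amin et al., 2022]. The resulting query is a sum of sparse bounded vectors. The usual approach gives every coordinate independent noise with budget $\varepsilon/k$.

One line of work improves on this through convex geometry. Hardt and Talwar [2010] introduced the $K$-norm mechanism, and Joseph and Yu [2024] showed how to sample it for the convex hull of the sparse vectors. Ghazi et al. [2024] used a convex relaxation for sparse means on datasets of bounded size.

A second line seeks exactly optimal noise. Geng and Viswanath [2016] proved that staircase noise is optimal in one dimension, and Geng et al. [2015] treated the planar $\ell_1$ ball. Kulesza et al. [2025] proved that a generalized staircase is the optimal additive noise for every convex sensitivity space, with error measured in the associated norm. Melbourne et al. [2026] treat monotone functions of that norm. Staircases help most when $\varepsilon$ is large, and Kulesza et al. [2025] demonstrate this on sparse sums.

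However, the sparse vectors are not a convex set unless $k=d$. The hourglass mechanism of Kulesza et al. [2023] shows, for one planar example, that passing to the hull can be costly. For sparse sums, the results above settle $k=d$ under $\ell_\infty$ error and, by taking marginals, $k=1$ under $\ell_1$ error. To our knowledge, even the order of the optimal error was unknown for $1<k<d$ and $\varepsilon\gg k$.

In this paper, we find that order for all parameters and all symmetric norms. We obtain the leading constant in two limits, one for the hull norm and one for $\ell_\infty$. We also show that, for sensitivity spaces with regular covering numbers, the decay of the error as $\varepsilon\to\infty$ is set by the dimension of the space itself, which can be far below that of its hull.

## 2 PRELIMINARIES

Fix integers $1\le k\le d$, and let
$$S=\{x\in[-1,1]^d:\|x\|_0\le k\}.$$
A dataset $D$ is a finite multiset of elements of $S$, and $q(D)$ is its sum. Neighboring datasets differ by adding or removing one record, so $S$ is the sensitivity space. Its convex hull $K$ has norm $\|x\|_K=\max\{\|x\|_\infty,\|x\|_1/k\}$ [Joseph and Yu, 2024].

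**Definition 1** (Differential privacy [Dwork et al., 2006]). *A mechanism $\mathcal A$ is $\varepsilon$-differentially private if $\Pr[\mathcal A(D)\in B]\le e^\varepsilon\Pr[\mathcal A(D')\in B]$ for all neighbors $D,D'$ and measurable $B$.*

We call noise $Z$ *private* if $q(D)+Z$ is $\varepsilon$-differentially private. We call a density $f$ private if $f(x)\le e^\varepsilon f(y)$ whenever $x-y\in S$. Throughout,
$$\rho=d/k,\qquad \eta=\varepsilon/k,\qquad b=e^{-\eta}.$$
The symbols $\asymp$ and $\lesssim$ hide absolute constants only, and $\log_+t=\max\{0,\log t\}$.

### 2.1 Optimal Error

**Definition 2.** *The optimal error under a norm $\|\cdot\|$ is*
$$\mathrm{OPT}=\inf_{\mathcal A}\sup_D\mathbb E\|\mathcal A(D)-q(D)\|,$$
*where $\mathcal A$ ranges over all $\varepsilon$-differentially private mechanisms. We write $\mathrm{OPT}_K$ and $\mathrm{OPT}_p$ for the $K$-norm and the $\ell_p$ norm.*

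A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is nondecreasing in each $|x_i|$. For real $m\ge0$, let $\varphi(m)$ be the norm of a vector with $\min\{\lceil m\rceil,d\}$ ones and zeros elsewhere. Then
$$\frac{\varphi(d)}{d}\|x\|_1\le\|x\|\le\varphi(k)\|x\|_K,\qquad \varphi(tm)\le\lceil t\rceil\varphi(m).\tag{1}$$
These follow, in order, from averaging over permutations, from $K=\operatorname{conv}S$, and from the triangle inequality.

## 3 THEORETICAL RESULTS

### 3.1 Optimal Mechanisms For Sparse Sums

Our mechanisms round each coordinate before applying a norm. For $\gamma\in(0,1]$, define the vector of *levels* $\nu(x)$ by $\nu_i(x)=\max\{0,\lceil|x_i|-\gamma\rceil\}$.

**Definition 3.** *The* sparse staircase distribution *has density*
$$f(x)\propto\exp\big(-\varepsilon\lceil\|\nu(x)\|_K\rceil\big).$$
*For $0<\xi<\varepsilon$ and $\eta'=(\varepsilon-\xi)/k$, the* capped staircase distribution *has density*
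$$f(x)\propto\exp\big(-\eta'\|\nu(x)\|_1-\xi\|\nu(x)\|_\infty\big).$$

Both are private, because $x-y\in S$ implies $\nu(x)-\nu(y)\in S$. The second combines independent staircases with an $\ell_\infty$ penalty like that of Steinke and Ullman [2016].

To state the main result, let
$$w_i=\left\lfloor\frac1\eta\log\frac{ed}{\max\{i,k\}}\right\rfloor\quad(1\le i\le d),\qquad 
\psi(\mu)=\begin{cases}\mu^k\varphi(k)&\mu<1,\\ \varphi(\mu k)&\mu\ge1.\end{cases}$$

**Theorem 1** (Optimal error). *For all $d,k,\varepsilon$ and every symmetric norm,*
$$\mathrm{OPT}\asymp\|w\|+G,\qquad G=\inf_{\gamma>0}\big\{\gamma\varphi(d)+\psi(\rho b/\gamma)\big\}.$$
*A sparse or capped staircase distribution attains this order.*

Intuitively, holding typical coordinates to size $\gamma$ forces about $db/\gamma$ coordinates to have constant size. Once this number drops below $k$, the large coordinates can be made to occur together, in rare groups of $k$. This explains the power $\mu^k$. The term $\|w\|$ accounts for coordinates that lie several stairs from the origin.

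**Corollary 1.** *Let $1\le p\le\infty$ and $\tau=\min\{p,\log(e\rho)\}$. Then*
$$\mathrm{OPT}_p\asymp\begin{cases}d^{1/p}\,\tau/\eta&\eta\le\tau,\\ d^{1/p}e^{-\eta/(p+1)}&\tau<\eta\le(1+1/p)\log\rho,\\ k^{1/p}\big(\rho^{1+1/p}e^{-\eta}\big)^{k/(k+1)}&\text{otherwise.}\end{cases}$$
*Under the $K$-norm,*
$$\mathrm{OPT}_K\asymp\min\big\{u,\;u^{2k/(k+1)}\big\},\qquad u=\frac{d}{2k\sinh(\varepsilon/2k)}.$$

The quantity $u$ has a simple meaning. Geng and Viswanath [2016] proved that scalar noise with budget $\eta$ and sensitivity one has mean absolute value at least $1/(2\sinh(\eta/2))$. Equality holds for the staircase with $\gamma=1/(1+e^{\eta/2})$. Private noise with i.i.d. coordinates must have budget $\eta$ in each, as shifting $k$ coordinates equally shows. So $u$ is the least value of $\mathbb E\|Z\|_1/k$ for i.i.d. noise.

Thus, for $k\ge2$, correlation helps by an unbounded factor as $u\to0$. When $u$ is large, it cannot improve even the constant.

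**Theorem 2** (Sharp constant for large error). *Along every sequence of triples $(d,k,\varepsilon)$ with $u\to\infty$, we have $\mathrm{OPT}_K/u\to1$.*

For $\ell_\infty$ error, the sparse staircase is optimal in two precise senses.

**Theorem 3** (Optimality of sparse staircases).

*(a) For all $d,k,\varepsilon$ and $\gamma\in(0,1)$, the sparse staircase with parameter $\gamma$ maximizes $\Pr[\|Z\|_\infty\le\gamma]$ over all private noise distributions.*

*(b) For fixed $d,k$, as $\varepsilon\to\infty$,*
$$\mathrm{OPT}_\infty=(1+o(1))\min_{\gamma>0}\left\{\frac{d\gamma}{d+1}+\frac{k}{k+1}\binom dk\frac{e^{-\varepsilon}}{\gamma^k}\right\},$$
*and the sparse staircase with the minimizing $\gamma$ attains this.*

### 3.2 Comparison With The Generalized Staircase Mechanism

Let $H(d,\varepsilon)$ be the $K$-norm error of the best generalized staircase for the hull $K$. Kulesza et al. [2025, Theorem 2 and Corollary 1] show that this is the optimal additive error for a convex sensitivity space, and that it does not depend on the space. Taking the cube and using Lemma 2 below, $H(d,\varepsilon)$ equals $\mathrm{OPT}_K$ at $k=d$. Our results therefore describe the largest possible improvement, $\Gamma=H(d,\varepsilon)/\mathrm{OPT}_K$.

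**Corollary 2.**

*(a) If $\varepsilon\le k$, then $\Gamma\asymp1$.*

*(b) If $u\to\infty$, in particular if $d\to\infty$ with $k,\varepsilon$ fixed, then $\Gamma=(1+o(1))\dfrac{\sinh(\varepsilon/2k)}{\varepsilon/2k}$.*

*(c) For fixed $d,k$, as $\varepsilon\to\infty$, $\Gamma=\Theta\big(e^{\varepsilon/(k+1)-\varepsilon/(d+1)}\big)$.*

The exponent in (c) reflects a general fact. Let $\mathcal N(X,\delta)$ be the least number of balls of radius $\delta$ that cover $X$.

**Theorem 4.** *Fix any norm, and replace $S$ by any bounded set with $S=-S$. Suppose that, for some $s\ge0$ and $r>0$, both $\mathcal N(S,\delta)$ and $\mathcal N(\{x\in S:\|x\|\ge r\},\delta)$ are $\Theta(\delta^{-s})$ as $\delta\to0$. Then $\mathrm{OPT}=\Theta(e^{-\varepsilon/(s+1)})$ as $\varepsilon\to\infty$, with constants depending on $S$ and the norm.*

## 4 SAMPLING ALGORITHM

Both distributions can be sampled by first drawing a cap $L$ on the levels. Write $\theta=e^{-\eta'}$.

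**Algorithm 1** Sampling from the capped staircase distribution.

1. Draw an integer $L\ge0$ with $\Pr[L=l]\propto e^{-\xi l}(\gamma+\theta+\dots+\theta^l)^d$.
2. Draw $a_1,\dots,a_d$ independently from $\{0,\dots,L\}$, with weights $\gamma,\theta,\dots,\theta^L$.
3. Output a uniform point of the cell $\{x:\nu(x)=a\}$.

At $\theta=1$, the variable $L+\gamma$ has the discrete gamma distribution of Kulesza et al. [2025].

**Lemma 1.** *Algorithm 1 samples the capped staircase distribution.*

*Proof.* Cell $a$ has volume $2^d\gamma^{d-\|a\|_0}$. So the joint density of $(L,x)$ is proportional to $e^{-\xi L}\theta^{\|\nu(x)\|_1}\mathbf 1\{\|\nu(x)\|_\infty\le L\}$. Sum over $L$. □

For the sparse staircase, draw $(L,a)$ with weight $e^{-\varepsilon L}\gamma^{d-\|a\|_0}\mathbf 1\{\|a\|_K\le L\}$, and apply step 3. Given $L$, the vector $a$ can be drawn by dynamic programming over its partial sums, using a number of arithmetic operations polynomial in $d$ and $L$.

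## 5 NUMERICAL EXAMPLES

The numbers here are evaluations of formulas. For $k=2$, Corollary 2(b) gives the following improvements as $d\to\infty$.

| $\varepsilon$ | 4 | 8 | 16 | 32 |
|---|---|---|---|---|
| $\lim\Gamma$ | 1.18 | 1.81 | 6.82 | 186 |

There is also a gain at $(d,k,\varepsilon)=(3,2,16)$, a setting tested by Kulesza et al. [2025]. Their Lemma 13 gives $H(3,16)\approx0.0245$. For the sparse staircase with $\gamma=1/120$, summing over cells with (3) below bounds the $K$-norm error by
$$\tfrac{13}{16}\gamma+e^{-16}\left[3\gamma^{-2}\left(\tfrac23+\tfrac32\gamma\right)+3\gamma^{-1}\left(\tfrac12+\tfrac32\gamma\right)\right]+10^{-6}\approx0.0101 .$$

## 6 ANALYSIS OUTLINE

We prove the lower bound of Theorem 1 here. The remaining proofs are in Appendix A.

### 6.1 Reduction To Private Densities

The first step is a standard averaging argument of Hunt–Stein type.

**Lemma 2.** *For any bounded $S=-S$ and any norm, $\mathrm{OPT}$ is the infimum of $\mathbb E\|Z\|$ over $Z$ with a continuous private density.*

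*Proof.* Each such $Z$ defines a private mechanism. Conversely, let $\mathcal A$ have worst-case error $R<\infty$, and let $s_1,s_2,\dots$ be dense in $S$. Draw $a$ uniformly from $\{1,\dots,m\}^m$, let $D_a$ contain $a_i$ copies of $s_i$, and set $Z_m=\mathcal A(D_a)-q(D_a)$. For bounded continuous $\chi\ge0$ and $i\le m$,
$$\mathbb E\chi(Z_m+s_i)\le e^\varepsilon\,\mathbb E\chi\big(\mathcal A(D_{a-e_i})-q(D_{a-e_i})\big)\le e^\varepsilon\Big(\mathbb E\chi(Z_m)+\frac{\sup\chi}{m}\Big).$$
Since $\mathbb E\|Z_m\|\le R$, a subsequence converges weakly to some $Z$ with $\mathbb E\|Z\|\le R$. Then $\mathbb E\chi(Z+x)\le e^\varepsilon\mathbb E\chi(Z)$ for each $x=s_i$, and by continuity for all $x\in S$.

Add to $Z$ independent noise with a continuous density $\zeta$ of arbitrarily small support. The sum has the continuous private density $f(x)=\mathbb E\zeta(x-Z)$. □

### 6.2 Private Noise Has Large Coordinates

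The main step compares a typical noise vector with all the vectors obtained by enlarging $k$ of its coordinates.

**Lemma 3.** *Let $Z$ have a private density, and suppose $\Pr[\|Z\|_1\le\delta d]\ge3/4$. For an integer $j\ge1$, let*
$$N=\#\{i:|Z_i|\ge j/2\},\qquad\mu_j=\frac{\rho jb^j}{c_0\delta},\qquad c_0=128e^2 .$$
*If $\mu_j\ge1$, then $\Pr[N>\mu_jk]\ge1/2$. If $\mu_j<1$, then $\Pr[N\ge k]\ge\mu_j^k/2$.*

*Proof.* Let $\mu=\max\{1,\mu_j\}$ and $m=\lfloor\mu k\rfloor$, and view $N$ as a function on $\mathbb R^d$. For each set $I$ of $k$ coordinates, define
$$E_I=\{x:\|x_I\|_1\le2\delta k,\ N(x)\le m\},\qquad F_I=\{y:\min_{i\in I}|y_i|\ge j/2,\ N(y)\le m+k\}.$$
Consider the positive orthant. The others are handled in the same way, with signs changed. If $x\in E_I$ and $t\in[j/2,j]^I$, extended by zeros, then $y=x+t\in F_I$. Also $t/j\in S$, so $f(y)\ge b^{jk}f(x)$.

Integrate over $(x,t)$ and change variables to $(y,x_I)$. The variable $x_I$ lies in a simplex of volume $(2\delta k)^k/k!\le(2e\delta)^k$. Summing over orthants gives
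$$(jb^j/2)^k\Pr[Z\in E_I]\le(2e\delta)^k\Pr[Z\in F_I].$$

Now sum over the $\binom dk\ge\rho^k$ sets $I$. By Markov's inequality, a point with $\|x\|_1\le\delta d$ and $N(x)\le m$ lies in at least half of the $E_I$. A point lies in at most $\binom{m+k}k\le(2e\mu)^k$ of the $F_I$, and in none unless $N\ge k$. Hence
$$\tfrac12(16\mu_j/\mu)^k\,\Pr\big[\|Z\|_1\le\delta d,\ N\le\mu k\big]\le\Pr[N\ge k].$$
So either $\Pr[N>\mu k]\ge1/2$, or $\Pr[N\ge k]\ge2(\mu_j/\mu)^k$. If $\mu_j\ge1$, the second alternative is impossible. If $\mu_j<1$, either one gives the claim. □

*Proof of the lower bound in Theorem 1.* Let $Z$ have a private density and error $R<\infty$. By (1) and Markov's inequality, Lemma 3 applies with $\delta=4R/\varphi(d)$. Taking $j=1$ gives $R\ge\psi(\mu_1)/4$. Choosing $\gamma=c_0\delta$ in the definition of $G$ then gives $G\le(4c_0+4)R$.

Let $Z_i^*$ be the $i$th largest absolute coordinate of $Z$. We claim that
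$$w_i\le4\,\mathbb EZ_i^*+ec_0\delta.\tag{2}$$
Suppose $j=w_i>ec_0\delta$. The definition of $w_i$ gives $b^j\ge\max\{i,k\}/(ed)$, so $\mu_jk>\max\{i,k\}$. By Lemma 3, $Z_i^*\ge j/2$ with probability at least $1/2$, which proves (2).

By monotonicity and Jensen's inequality, $\|w\|\le4R+ec_0\delta\varphi(d)\lesssim R$. Lemma 2 completes the proof. □

## 7 Future Directions

We have not optimized the constants in Theorem 1, and the exact minimizer of expected error at finite parameters remains open in general. The transition at $u\asymp1$, where correlation begins to help, is of particular interest. Our lower bounds use arbitrarily large datasets, so smaller error may be possible under a size bound. It would also be useful to have a version of Theorem 4 with dimension-free constants for other structured records.

## References

K. Amin, J. Gillenwater, M. Joseph, A. Kulesza, and S. Vassilvitskii. Plume: differential privacy at scale. arXiv:2201.11603, 2022.

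M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. In *TCC*, 2016.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory*, 62:925–951, 2016.

Q. Geng, P. Kairouz, S. Oh, and P. Viswanath. The staircase mechanism in differential privacy. *IEEE Journal of Selected Topics in Signal Processing*, 9:1176–1184, 2015.

B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, and P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881, 2024.

M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

M. Joseph and A. Yu. Some constructions of private, efficient, and optimal $K$-norm and elliptic Gaussian noise. In *COLT*, 2024.

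A. Kulesza, A. T. Suresh, and Y. Wang. Mean estimation in the add-remove model of differential privacy. arXiv:2312.06658, 2023.

A. Kulesza, A. T. Suresh, and Y. Wang. General staircase mechanisms for optimal differential privacy. In *AISTATS*, 2025.

L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the AMS*, 55:961–962, 1949.

J. Melbourne, M. Diaz, and S. Asoodeh. Optimality of staircase mechanisms for vector queries under differential privacy. Preprint, 2026.

S. Montgomery-Smith. Rearrangement invariant norms of symmetric sequence norms of independent sequences of random variables. *Israel Journal of Mathematics*, 131, 2002.

R. Rogers et al. LinkedIn's audience engagements API: a privacy preserving data analytics system at scale. arXiv:2002.05839, 2020.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

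## A ANALYSIS

### A.1 Proof Of The Upper Bound In Theorem 1

We bound the error of each distribution and then choose between them.

**Lemma 4.** *Let $Z$ be a sparse staircase and $J=\lceil\|\nu(Z)\|_K\rceil$. Then $\Pr[J=j]\le(2e\rho b/\gamma)^{jk}$ for $j\ge1$, and $\|Z\|\le\gamma\varphi(d)+J\varphi(k)$.*

*Proof.* Comparing cell $a$ with cell $0$ gives
$$\Pr[\nu(Z)=a]=e^{-\varepsilon\lceil\|a\|_K\rceil}\gamma^{-\|a\|_0}\Pr[\nu(Z)=0].\tag{3}$$
If $\lceil\|a\|_K\rceil=j$, then $\|a\|_0\le\|a\|_1\le jk$. There are at most $\binom{d+jk}{jk}\le(2e\rho)^{jk}$ such vectors. The norm bound follows from $|Z_i|\le\gamma+\nu_i(Z)$ and (1). □

For the capped staircase, let $X$ be scalar staircase noise with density proportional to $\theta^{\nu(x)}$. For $j\ge1$,
$$\Pr[\nu(X)\ge j]=\omega\theta^{j-1},\qquad\omega=\frac{\theta}{\gamma(1-\theta)+\theta}\le\min\{1,\theta/\gamma\}.$$
Given $L$, Algorithm 1 outputs independent copies of $X$ conditioned on $|X|\le\gamma+L$. We can therefore couple its output $Z$ with i.i.d. copies $X_i$ so that $|Z_i|\le|X_i|$.

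**Lemma 5.** *In Algorithm 1, $\mathbb EL\le1+\log_+(2\rho\omega)/\eta'+(k+1)/\xi$.*

*Proof.* We have $\Pr[L=l]\propto e^{-\xi l}(1-\omega\theta^l)^d$. For $l\ge l_0=\lceil\log_+(2\rho\omega)/\eta'\rceil$, the last factor is at least $(1-1/(2\rho))^d\ge e^{-k}$. It is always at most one. Hence $\Pr[L\ge l]\le\min\{1,e^{k-\xi(l-l_0)}\}$. The integral of this bound over $l\ge0$ is $l_0+(k+1)/\xi$. □

The next estimate is in the spirit of known bounds for symmetric norms of independent variables [Montgomery-Smith, 2002]. The cap controls the largest $k$ coordinates.

**Lemma 6.** *With $\xi=\min\{k,\varepsilon/2\}$, the capped staircase satisfies*
$$\mathbb E\|Z\|\lesssim\gamma\varphi(d)+\varphi\big(\max\{k,edb/\gamma\}\big)+\|w\|.$$

*Proof.* Here $\eta'\ge\eta/2$ and $\theta\le eb$. Let $m=\max\{k,d\omega\}$, which is at most both $d$ and $\max\{k,edb/\gamma\}$.

Let $N_j=\#\{i:\nu(X_i)\ge j\}$ for $j\ge1$. Given $N_1,\dots,N_j$, the count $N_{j+1}$ is binomial with parameters $N_j$ and $\theta$. So $N_j/(m\theta^{j-1})$ is a nonnegative martingale of mean at most one. By the maximal inequality, its supremum $W$ satisfies $\Pr[W>t]\le1/t$.

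If the $i$th largest level among the $X$'s is $j\ge1$, then $i\le N_1$ and $i\le Wm\theta^{j-1}$. Thus
$$j\le1+\frac{\log_+W+\log_+(m/i)}{\eta'}.$$
Use this for $i>k$, and bound the largest $k$ levels of $Z$ by $L$. With $y_i=\mathbf 1\{i>k\}\log_+(m/i)/\eta'$, we obtain
$$\|Z\|\le\gamma\varphi(d)+L\varphi(k)+\varphi(N_1)\Big(1+\frac{\log_+W}{\eta'}\Big)+\|y\|.$$
Each of the last three terms has expectation $\lesssim\varphi(m)+\|w\|$:

- Lemma 5 gives $\mathbb EL\lesssim1+\log(e\rho)/\eta\lesssim1+w_1$. Also $w_1\varphi(k)\le\|w\|$, since the first $k$ entries of $w$ are equal.
- By (1), $\varphi(N_1)\le(1+N_1/m)\varphi(m)$. Since $\mathbb EN_1^2\le2m^2$ and $\mathbb E(\log_+W)^2\le2$, Cauchy–Schwarz bounds the term by a constant times $\varphi(m)(1+1/\eta)$. Now use $1/\eta\le w_i+1$ for all $i$.
- We have $y_i\le2(w_i+1)$, and $y_i=0$ for $i\ge m$. □

*Proof of the upper bound.* Fix $\gamma>0$ and let $\mu=\rho b/\gamma$. We need error $\lesssim\|w\|+\gamma\varphi(d)+\psi(\mu)$.

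- If $\gamma>1/(4e)$, apply Lemma 6 with parameter $1$. The error is $\lesssim\varphi(d)+\|w\|$.
- If $\gamma\le1/(4e)$ and $\mu\ge1$, apply Lemma 6 with parameter $\gamma$, and note that $\varphi(e\mu k)\le3\psi(\mu)$.
- If $\gamma\le1/(4e)$ and $\mu<1$, apply Lemma 4 with parameter $4e\gamma$. Then $\Pr[J=j]\le\mu^k2^{-j}$, so the error is at most $4e\gamma\varphi(d)+2\psi(\mu)$. □

### A.2 Proofs Of Corollaries 1 and 2

*Proof of Corollary 1.* Let $v=\rho^{1+1/p}b$. Then $G=\inf_\mu\{k^{1/p}v/\mu+\psi(\mu)\}$. The first term decreases in $\mu$ and the second is nondecreasing. They are comparable at $\mu=v^{1/(k+1)}$ if $v\le1$, and at $\mu=v^{p/(p+1)}\le\rho$ otherwise. Hence
$$G\asymp k^{1/p}\min\{v^{k/(k+1)},v^{1/(p+1)}\}.\tag{4}$$
If $\eta\le\log(e\rho)$, then $v\ge1/e$, so $G\asymp d^{1/p}b^{1/(p+1)}$.

Suppose $\eta\le\tau$. Then $G\asymp d^{1/p}$, and $w$ differs from $z/\eta$ by at most one per coordinate, where $z_i=\log(ed/\max\{i,k\})$. It suffices to show $\|z\|_p\asymp d^{1/p}\tau$. The upper bound follows from $z_i\le\log(e\rho)$ and, for finite $p$, from $\sum_iz_i^p\le ed\int_0^\infty t^pe^{-t}dt$. For the lower bound, note that $de^{1-\tau}\ge k$. So the first $\lfloor de^{1-\tau}\rfloor\ge de^{-p}$ entries of $z$ are at least $\tau$.

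Suppose $\eta>\tau$. If $\eta>\log(e\rho)$, then $w=0$. Otherwise $\eta>p$. At most $edb^j$ entries of $w$ are at least $j$, so
$$\|w\|_p\le\sum_{j\ge1}(edb^j)^{1/p}\lesssim(db)^{1/p}\lesssim G.$$
In both cases (4) gives the result.

For the $K$-norm, each of $\|w\|$, $\varphi(d)$ and $\psi$ is its $\ell_1$ value divided by $k$. Thus $\mathrm{OPT}_K\asymp\mathrm{OPT}_1/k$. Finally, $u\asymp\rho/\eta\ge1$ for $\eta\le1$, and $u\asymp(\rho^2b)^{1/2}$ for $\eta>1$. □

*Proof of Corollary 2.* Parts (a) and (c) follow from Corollary 1, applied with sparsity $k$ and with sparsity $d$. For (b), $u\le d/\varepsilon$ forces $d/\varepsilon\to\infty$. Theorem 2 then gives both $H(d,\varepsilon)\sim d/\varepsilon$ and $\mathrm{OPT}_K\sim u$. □

### A.3 Proof Of Theorem 2

We first count the steps needed to reach a given vector.

**Lemma 7.** *If $a$ is an integer vector and $|x_i|\le a_i$ for all $i$, then $x$ is a sum of $m=\lceil\|a\|_K\rceil$ elements of $S$.*

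*Proof.* For each $i$ in turn, list $a_i$ copies of $(x_i/a_i)e_i$. Deal the list cyclically into $m$ groups. Each group receives at most $k$ items, and at most one from each coordinate. □

By passing to subsequences, we may assume that either $\eta\to0$ or $\eta\ge\eta_0>0$. In the lower bounds, $Z$ has a private density $f$ and $R=\mathbb E\|Z\|_K$.

**The case $\eta\to0$.** Here $u\sim d/\varepsilon$, which is the error of the $K$-norm mechanism. For $t>0$, Lemma 7 writes $tx$ as a sum of at most $t\|x\|_K+2\rho$ elements of $S$. By privacy and Jensen's inequality,
$$(1+t)^{-d}=\int f((1+t)x)\,dx\ge e^{-\varepsilon(tR+2\rho)}.$$
So $R\ge(d/\varepsilon)(1-t/2-2\eta/t)$. Taking $t=2\sqrt\eta$ gives $R\ge(1-2\sqrt\eta)d/\varepsilon$.

**Upper bound for $\eta\ge\eta_0$.** Fix $0<\beta<\eta_0$. Use the capped staircase with $\xi=\beta k$ and $\gamma=\sqrt\theta/(1+\sqrt\theta)$. Then $\omega=\sqrt\theta$ and $\mathbb E|X|=\sqrt\theta/(1-\theta)$. Put $u'=\rho\,\mathbb E|X|$, so that $u'\ge\max\{u,\rho\omega\}$. Since $\|Z\|_K\le\|Z\|_1/k+L+1$, Lemma 5 gives
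$$\mathbb E\|Z\|_K\le u'+2+\frac{\log_+(2u')}{\eta_0-\beta}+\frac2\beta=(1+o(1))u'.$$
By concavity of $\log\sinh$, we have $u'/u\le\sinh(\eta_0/2)/\sinh((\eta_0-\beta)/2)$. This tends to one as $\beta\to0$.

**Lower bound for $\eta\ge\eta_0$.** We construct a one-dimensional transport map and apply it to $k$ coordinates at once. Fix $\beta\in(0,1/3)$, and let
$$Q=e^\eta,\qquad\lambda=\frac{\sqrt Q}{Q-1}=\frac u\rho,\qquad\gamma=\frac1{1+\sqrt Q},\qquad M=\frac1{\beta(Q-1)}.$$
Note that $(Q-1)(\lambda-\gamma)=1$. For $t\ge0$, define
$$h(t)=\min\{(t-\gamma)_+,M+1\},\qquad g(t)=\begin{cases}(Q-1)(\lambda-t)&t\le\gamma,\\ h(t+1)&t>\gamma.\end{cases}$$
Then $0\le g\le Q+M$, and
$$g(t)-Qh(t)\ge(Q-1)\big(\lambda-(1+\beta)t\big).\tag{5}$$
Indeed, for $t\le M+\gamma$ the left side equals $(Q-1)(\lambda-t)$. For larger $t$ it is at least $-(Q-1)h(t)\ge(Q-1)(\lambda-t)-1$, and $1\le\beta(Q-1)t$.

Define $T(t)=t+1$ for $t>\gamma$, and $T(t)=\gamma+\big(2\int_0^tg\big)^{1/2}$ for $t\le\gamma$. On $[0,\gamma]$, direct expansion gives
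$$(t+1-\gamma)^2-2\int_0^tg=Q(t-\gamma)^2.$$
Thus $T$ is an increasing bijection from $[0,\infty)$ to $[\gamma,\infty)$. It satisfies $t\le T(t)\le t+1$, and $h(T(t))T'(t)=g(t)$ almost everywhere.

Write $A(x)=\sum_ig(|x_i|)$ and $C(x)=\sum_ih(|x_i|)$, and let $\kappa=\beta(1-e^{-\eta_0})/2$. Suppose $\|x\|_1\le(1-2\beta)ku$. Then $C(x)\le ku$, and summing (5) gives
$$A(x)-QC(x)\ge\beta(Q-1)ku\ge2\kappa Qku.$$
Since $M$ is bounded along the sequence, eventually $\kappa u\ge M+3$. Then
$$A(x)-k(Q+M)\ge(1+\kappa)Q\,(C(x)+k).$$
Let $I$ range over ordered $k$-tuples of distinct coordinates. Choosing the entries of $I$ one at a time shows that
$$\sum_I\prod_{i\in I}g(|x_i|)\ge\big(A(x)-k(Q+M)\big)^k\ge(1+\kappa)\,e^\varepsilon\,(C(x)+k)^k.\tag{6}$$

For a given $I$, obtain $y$ from $x$ by applying $T$ to $|x_i|$ for $i\in I$, keeping signs. Then $y-x\in S$. So $f(y)\ge e^{-\varepsilon}f(x)$, $\|y\|_1\le\|x\|_1+k$, and $C(y)\le C(x)+k$.

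Let $F(t)=\Pr[\|Z\|_1\le kt]$. For $t\le(1-2\beta)u$, inequality (6) and this change of variables give
$$\begin{aligned}(1+\kappa)F(t)&\le\sum_I\int_{\|x\|_1\le kt}e^{-\varepsilon}f(x)\frac{\prod_{i\in I}g(|x_i|)}{(C(x)+k)^k}\,dx\\&\le\sum_I\int_{\|y\|_1\le k(t+1)}f(y)\frac{\prod_{i\in I}h(|y_i|)}{C(y)^k}\,dy\;\le\;F(t+1),\end{aligned}$$
where $0/0=0$. Iterating, $F((1-3\beta)u)\le(1+\kappa)^{-\lfloor\beta u\rfloor}$, which tends to zero uniformly in $f$. Therefore $R\ge\mathbb E\|Z\|_1/k\ge(1-3\beta-o(1))u$. Apply Lemma 2 and let $\beta\to0$. □

### A.4 Proof Of Theorem 3

*Part (a).* First let $Z$ have a private density. Map cell $0$ onto cell $a$, up to null sets, by keeping signs and setting $|y_i|=\gamma+a_i-1+|x_i|/\gamma$ wherever $a_i\ge1$. The Jacobian is $\gamma^{-\|a\|_0}$, and $|y_i-x_i|\le a_i$. Applying Lemma 7 and summing over cells,
$$1\ge\Pr[\|Z\|_\infty\le\gamma]\sum_ae^{-\varepsilon\lceil\|a\|_K\rceil}\gamma^{-\|a\|_0}.$$
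By (3), the sparse staircase gives equality.

For general private noise, smooth it as in Lemma 2 with noise supported in $[-\beta,\beta]^d$. Apply the bound at $\gamma+\beta<1$, and let $\beta\to0$. The sum is a polynomial in $1/\gamma$, so it is continuous.

*Part (b).* Let $V$ denote the stated minimum. Both $V$ and the minimizing $\gamma$ are $\Theta(e^{-\varepsilon/(k+1)})$, so $e^{-\varepsilon}\gamma^{-k}=O(\gamma)$.

For the sparse staircase, cell $0$ contributes at most $d\gamma/(d+1)$ to the error. By (3), the cells with $k$ ones and $d-k$ zeros contribute at most $\binom dke^{-\varepsilon}\gamma^{-k}(\gamma+\frac k{k+1})$. The other cells with $J=1$ contribute $O(e^{-\varepsilon}\gamma^{1-k})=O(\gamma^2)$. By Lemma 4, those with $J\ge2$ also contribute $O(\gamma^2)$. The error is thus at most $(1+o(1))V$.

For the lower bound, let $f$ be a continuous private density with error $R\le2V$, and fix $\beta\in(0,1/2)$. Let $A_t=\{x\in[-\beta,\beta]^d:f(x)\ge t\}$. For each $k$-set $I$, let $P_I$ delete the coordinates in $I$, and put
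$$A_t^I=\{y:P_Iy\in P_IA_t,\ \ \beta<|y_i|\le1-\beta\text{ for }i\in I\}.$$
On $A_t^I$, exactly the coordinates in $I$ exceed $\beta$ in absolute value, and privacy gives $f\ge e^{-\varepsilon}t$. The layer-cake formula yields
$$R\ge\int_0^\infty\Big(\int_{A_t}\|x\|_\infty\,dx+e^{-\varepsilon}2^km_\beta\sum_I|P_IA_t|\Big)dt,$$
where $m_\beta=\int_{[\beta,1-\beta]^k}\|y\|_\infty\,dy$ and $|\cdot|$ denotes volume. For $k=d$, a nonempty projection has volume one.

Suppose $|A_t|=(2r)^d>0$. The cube minimizes the inner integral among sets of this volume, so that integral is at least $\frac{dr}{d+1}|A_t|$. The inequality of Loomis and Whitney [1949] says that the geometric mean of the $|P_IA_t|$ is at least $|A_t|^{(d-k)/d}$. Their sum is therefore at least $\binom dk(2r)^{-k}|A_t|$. Since $m_\beta\le k/(k+1)$ and $\int|A_t|\,dt=\Pr[\|Z\|_\infty\le\beta]\ge1-2V/\beta$,
$$R\ge\tfrac{k+1}{k}\,m_\beta\,V\,(1-2V/\beta).$$
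Let $\varepsilon\to\infty$ and then $\beta\to0$, so that $m_\beta\to k/(k+1)$. Lemma 2 completes the proof. □

### A.5 Proof Of Theorem 4

The proof adapts the usual pairing of nets and packings [Hardt and Talwar, 2010, Bun and Steinke, 2016] to expected error.

*Upper bound.* Let $\delta=e^{-\varepsilon/(s+1)}$, and take the $N=O(\delta^{-s})$ centers of a minimal $\delta$-cover of $S$. Put $\sigma=Ne^{1-\varepsilon}=O(\delta)$, which is below one for large $\varepsilon$. Draw $J\ge0$ with $\Pr[J=j]=(1-\sigma)\sigma^j$. Let $Z$ be the sum of $J$ independent uniform centers and an independent vector with density proportional to $e^{-\|y\|/\delta}$.

The density $f$ of $Z$ satisfies $f(z)\ge(\sigma/N)f(z-c)$ for every center $c$. It also changes by at most a factor $e$ over distance $\delta$. So $f$ is private, and $\mathbb E\|Z\|\le d\delta+O(\sigma)=O(\delta)$.

*Lower bound.* By Lemma 2 and the upper bound, it suffices to consider a private density whose error $R$ tends to zero. The ball of radius $2R$ about the origin has probability at least $1/2$. The set $\{x\in S:\|x\|\ge r\}$ contains $\Omega(R^{-s})$ points at pairwise distances greater than $4R$. The balls of radius $2R$ about these points are disjoint. Each has probability at least $e^{-\varepsilon}/2$ and, for small $R$, lies at distance at least $r/2$ from the origin. Thus $R=\Omega(R^{-s}e^{-\varepsilon})$, which gives $R=\Omega(e^{-\varepsilon/(s+1)})$. □
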